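\documentclass[10pt,a4paper]{article}

\usepackage[margin=.825in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\uu}{\widehat{u}}
\newcommand{\xb}{\overline{x}}
\newcommand{\nn}{\mathsf{n}}
\DeclareMathOperator{\sgn}{sgn}


\begin{document}

\title{Monte Carlo receding horizon control of linear systems: stability and divergence with a fixed number of samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask which plants are stabilised, over an infinite time frame, by path integral receding horizon control with a fixed number $N\geq2$ of samples and a fixed sampling covariance. The plant is linear, controllable and driven by Gaussian noise. The cost is positive definite quadratic up to Lipschitz and bounded terms, and the time steps are small. Each computation starts either from the zero plan (a cold start) or from the shifted, zero-padded previous plan (a warm start). We prove that if the free motion of the plant grows faster than linearly in time, then the closed loop diverges almost surely, for every $N$ and every horizon. This includes plants, such as the triple integrator, that have no exponentially unstable mode. If the free motion is bounded and the horizon is long, two samples suffice for stability. When the only non-decaying mode is a double pole at the origin, we give a sign criterion that does not involve $N$. In particular, a chain of $n$ integrators with diagonal weights is stabilised from a cold start if and only if $n=1$, and from a warm start if and only if $n\leq2$. Limited control authority does not explain these failures: with a suitable non-quadratic terminal cost, the cold-started sampler stabilises every such chain with $N=2$.
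\end{abstract}

\section{Introduction}

Path integral methods compute a receding horizon control (RHC) by simulation. At each sampling instant they draw $N$ random input sequences, weight each by the exponential of its negative cost, and apply the beginning of the weighted average. The idea is due to Kappen \cite{kappen}. With a warm start it becomes model predictive path integral control (MPPI) \cite{williams17,williams18}, which is widely used in robotics.

Bertoli and Bishop \cite{bertoli} asked whether such a controller can be run indefinitely. Their stability theorem models the Monte Carlo error as Gaussian, with a bias and a covariance that are small uniformly in the state. With finitely many samples this model already fails for linear-quadratic problems, because the sampled control has a bounded mean while the optimal control is linear in the state. Here we analyse the sampler itself, with no model for its error. We consider controllable linear plants with drift matrix $F$, costs that are quadratic up to lower order terms, and small time steps.

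We establish the following.

\begin{description}[labelindent=0.5\parindent, leftmargin=2.5\parindent]

\item[\ 1] If $\|e^{Ft}\|$ grows faster than linearly, the closed loop diverges almost surely from every initial state. This holds for every sample size and horizon, with a cold start or a zero-padded warm start (Theorem \ref{thm:div}).

\item[2a] If $\|e^{Ft}\|$ is bounded and the horizon is long, all moments of the state stay bounded for every $N\geq2$ (Theorem \ref{thm:neutral}).

\item[2b] Linear growth is critical. When the only non-decaying mode is a double pole at the origin and the feedback is restoring, a sign independent of $N$ decides the outcome (Theorem \ref{thm:double}). For the double integrator with diagonal weights, the algorithm of \cite{bertoli} diverges and its warm-started version is stable (Corollary \ref{cor:type}).

\item[\ 3] Every chain of integrators is stabilised by the cold-started algorithm, with any $N\geq2$, once the quadratic cost is replaced by a suitable anisotropic terminal cost (Proposition \ref{prop:fix}).
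\end{description}

By comparison, exact RHC with a quadratic cost and a long horizon stabilises all of these plants \cite{kwon}. Under superlinear growth the limits $N\to\infty$ and $t\to\infty$ therefore do not commute. In each case that we decide, raising $N$ above two has no effect on whether the loop is stable.

Several recent papers study MPPI in closed loop. Finite-sample guarantees are developed by Yoon and Kim \cite{yoonkim1,yoonkim2} and by Lei, Ne\v{s}i\'c and Pu \cite{lei}. Ito, Honda and Wasa \cite{ito} show that the stability of the infinite-sample loop depends on the exploration covariance. The growth of the sample requirement with the horizon, for unstable plants, is studied in \cite{yoon22,pan}. Our question is whether the actual closed loop, with $N$ fixed, remains bounded for all time. We know of no earlier answer for plants with poles on the imaginary axis.

The closest older work concerns bounded inputs. It is well known that they cannot stabilise an exponentially unstable plant under unbounded noise; see \cite{chatterjee}. The corresponding case of Theorem \ref{thm:div} uses the same argument and is not new. Suitable bounded inputs do give bounded second moments for neutrally stable plants \cite{ramponi,chatterjee}. Without noise they globally stabilise every controllable plant having no exponentially unstable mode \cite{teel,ssy}. However, Fuller \cite{fuller} and Sussmann and Yang \cite{sy} showed that a saturated \emph{linear} feedback cannot globally stabilise three or more integrators. Theorem \ref{thm:div} is a stochastic relative of that result, for any number of inputs and any arrangement of poles. The feedback here is random and is not a saturation of a linear input. The difference matters, since saturated linear feedback does stabilise the noiseless double integrator.

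The proof of Theorem \ref{thm:div} uses volume and entropy. Far from the origin the algorithm essentially selects its best sample. Given the samples, and away from near ties, this selection acts on the state as an injective piecewise translation. It therefore cannot remove the entropy supplied by the noise. We show that a Jordan block of size three converts this entropy into spatial spread fast enough for near ties to be avoided forever. The tools are Nash's method \cite{nash} and de Bruijn's identity \cite{stam}. The remaining results use drift criteria of Lamperti type \cite{lamperti,mpw}.

Section 2 describes the algorithm and its behaviour at large states. Section 3 proves the divergence theorem. Section 4 treats plants with slower growth, and the reshaped cost. Section 5 records what is left open.

\section{Receding Horizon Control via Monte Carlo Simulation}

Let $W_t$ be a standard Wiener process in $\R^m$ and consider
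\begin{equation}\label{plant}
 dX_t=(FX_t+Gu_t)\,dt+G\,dW_t,\qquad X_t\in\R^n,
\end{equation}
with $(F,G)$ controllable. The running cost is $\ell(x)+\frac12|u|^2$, the terminal cost is $\phi(x)$ and the horizon is $T>0$. This is the usual path integral setting, with the input weight and the temperature normalised by rescaling. Except in Proposition \ref{prop:fix}, we take
$$
 \ell(x)=\tfrac12x^\top Qx+\ell_0(x),\qquad \phi(x)=\tfrac12x^\top\Phi x+\phi_0(x),\qquad Q>0,\quad \Phi\geq0,
$$
where $\ell_0,\phi_0$ are measurable and $|\ell_0(x)-\ell_0(x')|+|\phi_0(x)-\phi_0(x')|\leq c(1+|x-x'|)$. Lipschitz terms and bounded obstacle penalties are thus allowed.

The algorithm has a hold time $\Delta$, a simulation step $h=T/K$ with $K\in\mathbb N$, and an averaging time $r\in\{h,2h,\dots,T\}$. It uses a plan $U=(U_0,\dots,U_{K-1})\in\R^{mK}$ and $N\geq2$ samples.

\medskip
\noindent\rule{\textwidth}{1pt}

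\noindent\textbf{Algorithm 1.} At time $k\Delta$:
\begin{enumerate}[itemsep=0pt]
\item Draw independent standard Gaussian vectors $\xi^1,\dots,\xi^N\in\R^{mK}$.
\item For each $i$, simulate $Z^i_0=X_{k\Delta}$ and $Z^i_{j+1}=(I+hF)Z^i_j+\sqrt h\,G(U_j+\xi^i_j)$.
\item Compute
$$
 \eta^i=\phi(Z^i_K)+h\sum_{j<K}\ell(Z^i_j)+U\cdot\xi^i,\qquad
 \delta=\frac{\sum_ie^{-\eta^i}\xi^i}{\sum_ie^{-\eta^i}} .
$$
\item Apply $\uu=\frac{\sqrt h}{r}\sum_{j<r/h}(U+\delta)_j$ until time $(k+1)\Delta$.
\end{enumerate}
\emph{Cold start} \cite{bertoli}: $U=0$ at every step.

\noindent\emph{Warm start} \cite{williams18}: $\Delta=r=h$, and the next plan is $((U+\delta)_1,\dots,(U+\delta)_{K-1},0)$.

\noindent\rule{\textwidth}{1pt}
\medskip

Let $z_k$ be $X_{k\Delta}$ for a cold start, and the pair formed by $X_{k\Delta}$ and the current plan for a warm start. We identify $\R^n$ with the subspace $\{U=0\}$. Since $X_{(k+1)\Delta}=e^{F\Delta}X_{k\Delta}+\Gamma\uu+w_k$ with $\Gamma=\int_0^\Delta e^{Ft}G\,dt$, both versions are Markov chains of the form
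\begin{equation}\label{chain}
 z_{k+1}=Az_k+B\delta_k+w_k .
\end{equation}
Here $\delta_k$ is the vector computed at step $k$. The $w_k$ are independent centred Gaussian vectors, nondegenerate on $\R^n$ by controllability. The matrix $A$ is either $e^{F\Delta}$, or block triangular with diagonal blocks $e^{F\Delta}$ and a nilpotent shift. Expanding the cost of a sample gives
\begin{equation}\label{expand}
 \eta(z,\xi)=\eta(z,0)+Cz\cdot\xi+\rho(z,\xi),\qquad |\rho(z,\xi)|\leq c(1+|\xi|^2),
\end{equation}
with a matrix $C$ that does not depend on $N$. Unless stated otherwise, constants $c$ may depend on all parameters, including $N$, but not on the state or on time.

We call the loop \emph{stable} if $\sup_k\E|z_k|^p<\infty$ for all $p\geq1$ and all $z_0$. Then also $\sup_t\E|X_t|^p<\infty$. We say that it \emph{diverges} if $|z_k|\to\infty$ almost surely for all $z_0$. The plan and the input have bounded moments, so divergence implies $|X_t|\to\infty$ in probability, and $\E|X_t|^p\to\infty$ for every $p>0$.

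Let $\CC\subseteq\R^n$ be the spectral subspace of $F$ for its eigenvalues on the imaginary axis.

\begin{assumption}\label{ass}
The restriction of $C$ to $\CC$ is injective.
\end{assumption}

This only excludes coarse simulation grids. Indeed, define
$$
 P(\tau)=e^{F^\top\tau}\Phi e^{F\tau}+\int_0^\tau e^{F^\top t}Qe^{Ft}dt,\qquad D(t)=G^\top P(T-t)e^{Ft}.
$$
Differentiating the quadratic part of $\eta$ shows that, for fixed $T$ and uniformly in $j$,
\begin{equation}\label{limitC}
 (Cx)_j=\sqrt h\,\big(D(jh)x+O(h|x|)\big),\qquad x\in\R^n .
\end{equation}

\begin{lemma}\label{lem:inj}
For every $T>0$, Assumption \ref{ass} holds for all $h$ below a threshold depending only on $F,G,Q,\Phi,T$.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

Write $\Xi=1+\max_i|\xi^i|$. For $y\in\R^{mK}$, let $\iota(y)$ be the first index minimising $y\cdot\xi^i$, and let $\gamma(y)$ be the gap between the two smallest of these scores. Let $m_N>0$ be the expected maximum of $N$ independent standard normal variables. The next lemma says that the weighted average is close to the best sample.

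\begin{lemma}\label{lem:select}
For $y\neq0$ and $a>0$ we have $\E\,\xi^{\iota(y)}=-m_Ny/|y|$ and
\begin{equation}\label{tie}
 \E\big[\Xi\,;\,\gamma(y)\leq a\Xi^2\big]\leq ca/|y| .
\end{equation}
If $\delta$ is the average of the $\xi^i$ with weights proportional to $\exp(-y\cdot\xi^i-\rho_i)$, where $|\rho_i|\leq b\,\Xi^2$ and $b\geq1$, then $\E|\delta-\xi^{\iota(y)}|\leq cb/|y|$.
\end{lemma}

\begin{proof}
The components of the samples orthogonal to $y$ are independent of $\iota(y)$, which gives the mean.

For (\ref{tie}), fix $i\neq j$ and put $Y=y\cdot(\xi^i-\xi^j)/(\sqrt2|y|)$. It suffices to show that $\E[\Xi;|Y|\leq\epsilon\Xi^2]\leq c\epsilon$. Let $\Xi'$ be the value of $\Xi$ when the Gaussian coordinate $Y$ is set to zero. Then $\Xi'$ is independent of $Y$, and $\Xi\leq2\Xi'$ on $\{|Y|\leq1\}$. This event contributes at most $8\epsilon\,\E\,\Xi'^3$. On $\{|Y|>1\}$ we must have $\epsilon\Xi^2>1$, so the contribution is at most $\epsilon\,\E\,\Xi^3$.

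Finally,
$$
 |\delta-\xi^{\iota(y)}|\leq2N\Xi\min\{1,e^{2b\Xi^2-\gamma(y)}\}\leq2N\Xi\int_0^\infty e^{-t}\,\mathbf 1\{\gamma(y)\leq(2b+t)\Xi^2\}\,dt,
$$
and (\ref{tie}) gives the last claim.
\end{proof}

When $F$ has no eigenvalue with positive real part, the state space of (\ref{chain}) splits as $\CC\oplus\St$, where $\St$ is the stable subspace of $A$. We then write $z=x+s$, with $x=\Pi z\in\CC$ and $s\in\St$, and give $\St$ a Euclidean norm in which $A$ is a strict contraction. The variables $\zeta_k=\Xi_k+|w_k|$ are independent and identically distributed with Gaussian tails, and $|B\delta_k+w_k|\leq c\zeta_k$. Hence $|s_k|\leq|s_0|+c\sum_{j<k}\lambda^{k-j}\zeta_j$ for some $\lambda\in(0,1)$. By Jensen's inequality,
\begin{equation}\label{stablepart}
 \sup_k\PP(|s_k|>|s_0|+a)\leq ce^{-a^2/c},\qquad a>0.
\end{equation}
Under Assumption \ref{ass}, Lemma \ref{lem:select} with $y=Cx$ and $b=c(1+|s|)$ gives, for $x\neq0$,
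\begin{equation}\label{far}
 \E_z|\delta-\xi^{\iota(Cx)}|\leq c\,\frac{1+|s|}{1+|x|},\qquad
 \E_z\delta=-m_N\frac{Cx}{|Cx|}+O\Big(\frac{1+|s|}{1+|x|}\Big).
\end{equation}
Far from the origin, then, the sample size enters the mean feedback only through the scalar $m_N$.

\section{Divergence under Superlinear Open-Loop Growth}

The growth of $\|e^{Ft}\|$ is faster than linear exactly when one of the two conditions below holds.

\begin{theorem}\label{thm:div}
Suppose that either
\begin{itemize}[itemsep=0pt]
\item $F$ has an eigenvalue with positive real part; or
\item $F$ has a Jordan block of size at least three on the imaginary axis, and Assumption \ref{ass} holds.
\end{itemize}
Then the loop diverges, with a cold or a warm start, for all values of $N$, $T$, $\Delta$ and $r$.
\end{theorem}

We first reduce divergence to escape with positive probability.

\begin{lemma}\label{lem:01}
The loop diverges if $\inf_{|z|\leq R}\PP_z(|z_k|\to\infty)>0$ for every $R$.

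When $F$ has no eigenvalue with positive real part, the following is sufficient. For each $\sigma>0$ there is a bounded, compactly supported probability density $f$ on $\CC$ such that $\PP(|z_k|\to\infty)\geq\frac12$ under every initial law for which $x_0$ has density $f$ and $|s_0|\leq\sigma$.
\end{lemma}

\begin{proof}
By L\'evy's zero-one law, $\PP_{z_j}(|z_k|\to\infty)$ tends to zero as $j\to\infty$ on almost every path that does not escape. Such a path visits some ball infinitely often, which proves the first claim.

For the second, let $|z_0|\leq R$. With probability at least $\frac12$, the vector $Az_0+B\delta_0$ lies in a ball depending only on $R$. The independent vector $w_0$ has a positive continuous density on $\R^n\supseteq\CC$. Thus, for some $\sigma=\sigma(R)$, the measure $\PP(x_1\in\cdot\,,|s_1|\leq\sigma)$ has a density bounded below on each bounded set, uniformly in $z_0$. The law of $z_1$ therefore dominates a fixed multiple of an initial law of the stated kind.
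\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
In the first case, take a left eigenvector $\psi$ of $A$ whose eigenvalue satisfies $|\lambda|>1$. Then
$$
 |\lambda^{-k}\psi z_k-\psi z_0|\leq c\sum_{j\geq0}|\lambda|^{-j}\zeta_j .
$$
So $|z_k|\to\infty$ with probability at least $\frac12$ when $|\psi z_0|$ is large. Since $\psi$ does not vanish on $\R^n$, the noise reaches such states in one step with a probability bounded below on each ball. Lemma \ref{lem:01} applies.

From now on no eigenvalue has positive real part. We work on $\CC$, which has dimension $\nu\geq3$, and we write $A$, $B$, $w$ for $A|_\CC$, $\Pi B$, $\Pi w$. Note that $|\det A|=1$. Choose the inner product on $\CC$ in which $w$ is standard Gaussian. It is convenient to label the initial time by a large integer $k_0$. No constant below depends on $k_0$.

\medskip\noindent\emph{Step 1: a comparison chain that does not compress volume.}
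Let $\xb_{k_0}$ be uniform on the ball of radius $\sqrt{k_0}$, and put $c_0=1+4\|C\|\|A^{-1}B\|$. At each step draw the samples $\xi^i$. Kill the chain if $\gamma(C\xb_k)\leq c_0\Xi^2$, and otherwise set
$$
 \xb_{k+1}=A\xb_k+B\xi^{\iota(C\xb_k)}+\overline w_k,
$$
where $\overline w_k$ is an independent standard Gaussian vector. Let $f_k$ be the sub-probability density of $\xb_k$ on survival. By (\ref{tie}), the probability of being killed at $x$ is at most $c/(1+|x|)$.

For fixed samples, the map $x\mapsto Ax+B\xi^{\iota(Cx)}$ is injective on the set of points that are not killed. Indeed, two such points with the same image satisfy $|x-x'|\leq2\|A^{-1}B\|\Xi$. Their scores $Cx\cdot\xi^i$ and $Cx'\cdot\xi^i$ then differ by less than $c_0\Xi^2/2$ for every $i$. Hence they select the same index, and $x=x'$.

On each of its finitely many pieces this map preserves Lebesgue measure. Averaging over the samples gives $f_{k+1}=\mathcal H_1Sf_k$, where $\mathcal H_t$ is convolution with the law $\mathcal N(0,tI)$, and where Jensen's inequality yields
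\begin{equation}\label{convex}
 \int\chi(Sf)\leq\int\chi(f)\qquad\text{for every convex }\chi\geq0\text{ with }\chi(0)=0 .
\end{equation}

\medskip\noindent\emph{Step 2: two consequences.}
Let $f$ evolve by the heat flow $\mathcal H_t$, with $\int f\leq1$. Apply Nash's inequality $\|g\|_2^{2+4/\nu}\leq c\|\nabla g\|_2^2\|g\|_1^{4/\nu}$ \cite{nash} to $g=f^2$, and use H\"older's inequality $\int f^2\leq(\int f^4)^{1/3}$. This gives
$$
 \frac d{dt}\int f^4=-\frac32\int|\nabla f^2|^2\leq-\frac1c\Big(\int f^4\Big)^{1+2/(3\nu)} .
$$
Together with (\ref{convex}), this shows that $(\int f_k^4)^{-2/(3\nu)}$ increases by at least a fixed positive amount at each step. Its initial value is a constant times $k_0$. Hence $\|f_k\|_4\leq ck^{-3\nu/8}$, and
\begin{equation}\label{nash}
 \int_{|x|\leq M}f_k\leq c\,(M^2/k)^{3\nu/8}.
\end{equation}

Next, for $\theta>0$ define
$$
 \chi_\theta(a)=(a+\theta)\log(1+a/\theta)-a,\qquad \II_\theta(f)=\int\frac{|\nabla f|^2}{f+\theta}.
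$$
Along the heat flow, $\frac d{dt}\int\chi_\theta(f)=-\frac12\II_\theta(f)$. The functional $\II_\theta$ is convex and translation invariant, so it does not increase along that flow. By (\ref{convex}), $\II_\theta(f_{k+1})\leq2\int\chi_\theta(f_k)-2\int\chi_\theta(f_{k+1})$. Since $f_{k_0}\leq1$ and $0\leq\chi_\theta(a)\leq a\log(1+a/\theta)$, we obtain
\begin{equation}\label{fisher}
 \sum_{k>k_0}\II_\theta(f_k)\leq2\log(1+1/\theta).
\end{equation}

\medskip\noindent\emph{Step 3: an occupation bound.}
The Jordan block supplies a complex linear functional $\psi$ on $\CC$ and a number $|\lambda|=1$ with $\psi(A-\lambda)^3=0\neq\psi(A-\lambda)^2$. The functionals $\psi_t=\psi A^{-t}$ satisfy
\begin{equation}\label{growth}
 t^2/c\leq\|\psi_t\|\leq ct^2,\qquad t=1,2,\dots
\end{equation}
Fix an integer $L\geq k_0$ and set
$$
 \nn(M)=\sum_{L\leq k<2L}\int_{|\psi x|\leq M}f_k .
$$
We claim that, for a constant $c_1$,
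\begin{equation}\label{occupation}
 \nn(M)\leq cM^{2/3}\log^3L\qquad\text{for all }M\geq c_1\log L .
\end{equation}
This is trivial for $M\geq L^{3/2}$, so suppose that $M<L^{3/2}$.

Let $\Omega_L$ be the event that $\Xi_j+|\overline w_j|\leq\log L$ for all $k_0\leq j\leq3L$. For large $k_0$ its complement has probability at most $1/L$. The powers of $A$ grow polynomially. So, on $\Omega_L$, the chain stays until time $3L$ in a deterministic ball $\mathcal B$ of volume at most $L^{c_2}$. Moreover, by (\ref{growth}), if the chain survives until time $k+t\leq3L$ then, on $\Omega_L$,
\begin{equation}\label{transport}
 |\psi_t\xb_{k+t}-\psi\xb_k|\leq c\log L\sum_{j=1}^t\|\psi_j\|\leq c_1t^3\log L .
\end{equation}
This fixes $c_1\geq1$. Choose $t=\lfloor(M/(c_1\log L))^{1/3}\rfloor$. Then $1\leq t\leq L$, and the right side of (\ref{transport}) is at most $M$.

Write $\Sigma(a)=\{x:|\psi_tx|\leq a\}$. For any given path there are at most $t$ indices $k$ such that the chain is alive at time $k$ but not at time $k+t$. Using (\ref{transport}) in both directions, we find
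\begin{equation}\label{slabs}
 \nn(M)\leq t+1+\sum_{L\leq k<2L}\int_{\Sigma(2M)\cap\mathcal B}f_{k+t},\qquad
 \sum_{L\leq k<2L}\int_{\Sigma(a)}f_{k+t}\leq\nn(a+M)+1 .
\end{equation}

The point of this change of time is that $\Sigma(2M)$ is thin. Take a unit vector $e\in\CC$ with $|\psi_te|=\|\psi_t\|$, and put
$$
 b=5M/\|\psi_t\|\leq cM^{1/3}(\log L)^{2/3}.
$$
For an integer $J\geq1$, the sets $\Sigma(2M)+jbe$, $1\leq j\leq J$, are disjoint and lie in $\Sigma(7JM)$. Take $\theta=L^{-c_2-1}$ and $g_k=\sqrt{f_k+\theta}-\sqrt\theta$. Then
$$
 g_k^2\leq f_k\leq2g_k^2+\theta,\qquad \|\nabla g_k\|_2^2=\tfrac14\II_\theta(f_k).
$$
We have $\|g_k(\cdot+jbe)-g_k\|_2\leq Jb\|\nabla g_k\|_2$. Averaging over $j$ therefore gives
$$
 \int_{\Sigma(2M)}g_k^2\leq\frac2J\int_{\Sigma(7JM)}f_k+\frac{J^2b^2}2\,\II_\theta(f_k).
$$
Substitute this into (\ref{slabs}) and use (\ref{fisher}). The result is
$$
 \nn(M)\leq\frac4J\,\nn(8JM)+cJ^2M^{2/3}\log^3L .
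$$
Fix $J$ so large that $\frac4J(8J)^{2/3}\leq\frac12$. The number $\Lambda=\sup_{M\geq c_1\log L}M^{-2/3}\nn(M)$ is finite, and we have shown that $\Lambda\leq\max\{1,\frac12\Lambda+c\log^3L\}$. This proves (\ref{occupation}).

\medskip\noindent\emph{Step 4: summing the losses.}
Split $\CC$ into the ball of radius $L^{1/40}$ and the dyadic shells outside it. On the ball use (\ref{nash}) and $3\nu/8\geq9/8$. On the shells use (\ref{occupation}) and $|\psi x|\leq c|x|$. We obtain
\begin{equation}\label{summable}
 \sum_{L\leq k<2L}\int\frac{f_k}{1+|x|}\leq cL^{1-\frac{19}{20}\cdot\frac98}+c\sum_{j\geq0}(2^jL^{1/40})^{-1/3}\log^3L\leq cL^{-1/120}\log^3L .
\end{equation}
This is summable over $L=2^jk_0$. In particular $|\xb_k|\to\infty$ almost surely on the event that the comparison chain is never killed.

\medskip\noindent\emph{Step 5: return to the algorithm.}
Fix $\sigma$, and start the true chain with $x_{k_0}=\xb_{k_0}$ and $|s_{k_0}|\leq\sigma$. While the two chains agree, give them the same samples. Conditionally on these samples, and unless the comparison chain is killed, $x_{k+1}$ and $\xb_{k+1}$ are Gaussian with identity covariance. Their means differ by $B(\delta_k-\xi^{\iota(Cx_k)})$. Couple them maximally, and draw the remaining component of the plant noise from its conditional law. Each chain then keeps its own law.

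By (\ref{tie}) and (\ref{far}), the conditional probability of killing or disagreement at step $k$ is at most $c(1+|s_k|)/(1+|x_k|)$. The probability that either ever occurs is thus at most
$$
 \sum_{k\geq k_0}\PP(|s_k|>\log k)+c\sum_{k\geq k_0}\log k\int\frac{f_k}{1+|x|}.
$$
By (\ref{stablepart}) and (\ref{summable}), this is below $\frac12$ once $k_0$ is large in terms of $\sigma$. On the remaining event $|x_k|=|\xb_k|\to\infty$. Lemma \ref{lem:01} finishes the proof.
\end{proof}

\section{Stability under Bounded and Linear Open-Loop Growth}

In this section no eigenvalue of $F$ has positive real part. We use a drift criterion that tolerates the stable component $s$.

Fix an integer $J\geq1$. Let $\En:\CC\to[1,\infty)$ be continuous, and suppose that
\begin{equation}\label{admissible}
 |x|\leq c\,\En(x)^c,\qquad \big|\sqrt{\En(x_J)}-\sqrt{\En(x_0)}\big|\leq c(\zeta_0+\dots+\zeta_{J-1}).
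\end{equation}
For real $p$, we say that $(\mathrm D_p)$ holds if there is $c_*>0$ such that, for all $z=x+s$ with $\En(x)$ large enough,
$$
 \E_z\,\En(x_J)^p\leq\En(x)^p-c_*\En(x)^{p-1}+c|s|^2\En(x)^{p-3/2}.
$$

\begin{lemma}\label{lem:drift}
If $(\mathrm D_p)$, $(\mathrm D_{p+1})$ and $(\mathrm D_{p+2})$ hold for some $p\geq2$, then $\sup_k\E\,\En(x_{kJ})^p<\infty$ for every $z_0$. If $J=1$ and $(\mathrm D_{-1})$ holds, then the loop diverges.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

One special case will be used twice. Suppose that $|\En(x_J)-\En(x_0)|\leq c\sum_{j<J}\zeta_j$ and, for large $\En(x)$,
\begin{equation}\label{simple}
 \E_z\,\En(x_J)-\En(x)\leq-c_*+c(1+|s|)/\En(x).
\end{equation}
Taylor's formula then gives $(\mathrm D_p)$ for every $p\geq2$. By Lemma \ref{lem:drift} and (\ref{stablepart}), the loop is stable.

\subsection{Neutrally Stable Plants}

\begin{theorem}\label{thm:neutral}
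Suppose that $\sup_{t\geq0}\|e^{Ft}\|<\infty$. There is $T_0$ such that, for each $T\geq T_0$ and all sufficiently small $\Delta,r,h$, the loop is stable for every $N\geq2$, with a cold or a warm start. The thresholds do not depend on $N$.
\end{theorem}

\begin{proof}
By (\ref{stablepart}) we may assume that $\CC\neq\{0\}$. The matrix $e^{Ft}$ is a trigonometric polynomial plus an exponentially decaying term. Hence $P(\tau)=\tau P_\infty+O(1)$, where $P_\infty$ is positive definite on $\CC$, vanishes on the stable subspace of $F$, and satisfies $e^{F^\top t}P_\infty e^{Ft}=P_\infty$. Give $\CC$ the inner product $\langle x,x'\rangle=x^\top P_\infty x'$, in which $A$ is an isometry.

For $0\neq x\in\CC$, consider the trigonometric polynomial
$$
 o_x(t)=G^\top P_\infty e^{Ft}x=G^\top e^{-F^\top t}P_\infty x .
$$
By controllability it vanishes on no interval. Its long-run mean square $q(x)$ is therefore a positive definite form. Since $D(t)x=(T-t)o_x(t)+O(|x|)$, we have, uniformly on $|x|=1$ as $T\to\infty$,
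\begin{equation}\label{longT}
 \int_0^T|D(t)x|^2dt=\tfrac13T^3q(x)+O(T^2),\qquad \int_0^To_x(t)\cdot D(t)x\,dt=\tfrac12T^2q(x)+O(T).
\end{equation}

Take $h$ small enough for Assumption \ref{ass} to hold. Define the smooth function, homogeneous of degree zero,
$$
 \alpha(x)=\frac{\langle Ax,\Pi BCx\rangle}{|x|\,|Cx|},\qquad x\neq0,
$$
and put $\alpha(0)=0$. By (\ref{far}) and the inequality $|a+e|\leq|a|+\langle a,e\rangle/|a|+|e|^2/(2|a|)$,
$$
 \E_z|x_1|\leq|x|-m_N\alpha(x)+c(1+|s|)/(1+|x|).
$$
For fixed $J$ and $j\leq J$ we have $|x_j-A^jx|\leq c\sum_{i<J}\zeta_i$. Iterating therefore gives
$$
 \E_z|x_J|\leq|x|-m_N\sum_{j<J}\alpha(A^jx)+c(1+|s|)/(1+|x|).
$$
So (\ref{simple}) holds for $\En=1+|x|$, and for every $N\geq2$, provided that $\sum_{j<J}\alpha(A^jx)>0$ on the unit sphere.

For a cold start, let $\Delta,r,h\to0$ with $T$ fixed. By (\ref{limitC}), uniformly on the unit sphere,
$$
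 \frac{\alpha(x)}\Delta\longrightarrow\frac{o_x(0)\cdot D(0)x}{(\int_0^T|D(t)x|^2dt)^{1/2}} .
$$
By (\ref{longT}), $\sqrt T$ times this limit tends uniformly to $\sqrt3\,|o_x(0)|^2/\sqrt{q(x)}$ as $T\to\infty$. The integral of the last function along $e^{Ft}x$, $0\leq t\leq1$, is bounded below by a positive constant. Hence $J=\lceil1/\Delta\rceil$ works when $T$ is large and the steps are small.

For a warm start, $\Pi B\delta=h^{-1/2}\sum_{j<K}e^{-Fjh}\Pi\Gamma(\delta)_j$. Thus $\langle Ax,\Pi BCx\rangle$ converges, as $h\to0$, to the second integral in (\ref{longT}). That integral is positive for large $T$, and $J=1$ works.
\end{proof}

\subsection{A Double Pole at the Origin}

Suppose now that $\CC$ has a basis $a,b$ with $Aa=a$ and $Ab=a+b$. Write $x=ya+vb$, and think of $y$ as a position and $v$ as a velocity. Let $\beta\cdot\delta$ be the $v$-coordinate of $\Pi B\delta$. Under Assumption \ref{ass} define
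\begin{equation}\label{signs}
 \kappa=m_N\frac{\beta\cdot Ca}{|Ca|},\qquad
 \vartheta=\frac{m_N}{|Ca|}\Big(\beta\cdot Cb-(\beta\cdot Ca)\frac{Ca\cdot Cb}{|Ca|^2}\Big).
\end{equation}
Their signs do not depend on $N$. By (\ref{far}), the mean increment of $v$ is close to $-\kappa\sgn y-\vartheta v/|y|$ when $|y|\gg|v|\gg1+|s|$. So $\kappa$ is a restoring force and $\vartheta$ is a weak damping coefficient.

\begin{theorem}\label{thm:double}
In this setting, suppose that Assumption \ref{ass} holds and $\kappa>0$. For every $N\geq2$, the loop is stable if $\vartheta>0$ and diverges if $\vartheta<0$.
\end{theorem}

\begin{proof}
We correct the energy $\frac12v^2+\kappa|y|$ so that its drift has a single sign at large states. The correction exists because $\int^\infty dt/t$ diverges.

One step of the chain sends $(y,v)$ to $(y+v+e_1,v+e_2)$, where $|e|\leq c\zeta_0$. By (\ref{far}),
$$
 \E_ze_2=\mu(y,v)+O\Big(\frac{1+|s|}{|x|}\Big),\qquad \mu(y,v)=-m_N\frac{\beta\cdot Cx}{|Cx|}.
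$$
For $v\neq0$ and $t=y/v$ we have $v\mu(y,v)=|v|\mu(t,1)$. Moreover $\mu(t,1)=-\kappa\sgn t-\vartheta/|t|+O(t^{-2})$ as $|t|\to\infty$. Put $\epsilon=\sgn\vartheta$ and
$$
 d(t)=\epsilon\big(\mu(t,1)+\kappa|t+1|-\kappa|t|\big).
$$
This function is bounded, and there is $t_0\geq2$ such that $d(t)\leq-|\vartheta|/(2|t|)$ for $|t|\geq t_0$. For a large parameter $t_1$, let $g$ be the odd Lipschitz function with
$$
 g'(t)=\begin{cases}-1-\sup|d|,&|t|\leq t_0+1,\\ |\vartheta|/(8|t|),&t_0+1<|t|\leq t_1,\\ 0,&|t|>t_1.\end{cases}
$$
Then $\Lambda=g(t_1)\to\infty$ as $t_1\to\infty$. Also, $d(t)+g(t+1)-g(t)$ is at most $-1$ for $|t|\leq t_0$, and at most $-|\vartheta|/(4|t|)$ otherwise. For the rest of this proof, $c$ and $c_3$ do not depend on $t_1$, while $c'$ may.

Define
$$
 H(y,v)=\kappa|y|+\epsilon|v|g(y/v),\qquad \En=\tfrac12v^2+H(y,v)+c',
$$
with the additive constant chosen so that $\En\geq1+\frac14v^2+\kappa|y|$. On the cone $|y|\geq t_1|v|$ we have $H=(\kappa y+\epsilon\Lambda v)\sgn y$, which also defines $H$ at $v=0$. The function $H$ is globally Lipschitz. By the choice of $g$, for some $c_3>0$,
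$$
 \epsilon\big(v\mu(y,v)+H(y+v,v)-H(y,v)\big)\leq-2c_3\frac{v^2}{|x|},\qquad |H(y+v,v)-H(y,v)|\leq c|v| .
$$
The increment of $\En$ is
$$
 Y=ve_2+\tfrac12e_2^2+H(y+v,v)-H(y,v)+R,\qquad R=H(y+v+e_1,v+e_2)-H(y+v,v),
$$
where $|R|\leq c'|e|$. In particular $|Y|\leq c|v|\zeta_0+c'\zeta_0^2$. This implies (\ref{admissible}) with $J=1$, and $\E_zY^2\leq c\,\En$ for large $|x|$. Young's inequality gives
$$
 \epsilon\,\E_zY\leq-c_3\frac{v^2}{|x|}+c\,\frac{(1+|s|)^2}{|x|}+c+\epsilon\,\E_zR .
$$

If $|y|\leq2t_1|v|$, then $v^2/|x|\to\infty$ as $|x|\to\infty$, while $|\E_zR|\leq c'$. If $|y|>2t_1|v|$, then $H$ is linear on a ball of radius $|x|/c'$ about $(y+v,v)$. In this second case,
$$
 \epsilon\,\E_zR=(\epsilon\kappa\,\E_ze_1+\Lambda\,\E_ze_2)\sgn y+o(1)\leq c-\Lambda\Big(\kappa-\frac c{t_1}\Big)+c'\,\frac{1+|s|}{|x|}+o(1)
$$
as $|x|\to\infty$, uniformly in $s$. In both cases, taking first $t_1$ and then $|x|$ large,
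$$
 \epsilon\,\E_zY\leq-\tfrac14\kappa\Lambda+c'|s|^2\En^{-1/2}.
$$

Now let $\epsilon p>0$. Taylor's formula and (\ref{admissible}) give
$$
 \E_z(\En+Y)^p-\En^p\leq\En^{p-1}\Big(-\tfrac14|p|\kappa\Lambda+c|p(p-1)|+o(1)\Big)+c'|p|\,|s|^2\En^{p-3/2}.
$$
Thus $(\mathrm D_p)$ holds once $t_1$ is large in terms of $p$. If $\vartheta<0$, apply Lemma \ref{lem:drift} with $p=-1$. If $\vartheta>0$, apply it for each $p\geq2$, choosing $t_1$ to serve $p$, $p+1$ and $p+2$.
\end{proof}

The signs can be evaluated. The following corollary covers, in particular, every controllable single-input plant whose poles are stable or at the origin.

\begin{corollary}\label{cor:type}
Suppose that $F$ has a single Jordan block at zero, of size $\nu\geq1$, and that its other eigenvalues have negative real part. There is $T_0$ such that, for each $T\geq T_0$, all sufficiently small $\Delta,r,h$, and every $N\geq2$, the loop behaves as follows.
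\begin{center}
\begin{tabular}{l|ccc}
 & $\nu=1$ & $\nu=2$ & $\nu\geq3$\\ \hline
cold start & stable & diverges & diverges\\
warm start & stable & stable & diverges
\end{tabular}
\end{center}
For a chain of $n=\nu$ integrators with the input on the last one, and diagonal $Q$ and $\Phi$, the same holds for every $T>0$. In all cases the thresholds on the steps do not depend on $N$.
\end{corollary}

\begin{proof}
For $\nu\geq3$ use Theorem \ref{thm:div} and Lemma \ref{lem:inj}. For $\nu=1$ use Theorem \ref{thm:neutral}. For the single integrator $D(t)>0$ on $[0,T)$, so $\alpha>0$ in the proof of that theorem, whatever the horizon.

Let $\nu=2$. A positive rescaling of $a$ leaves the signs in (\ref{signs}) unchanged, so we may take $Fa=0$ and $Fb=a$. Let $\beta_0\cdot u$ be the $b$-coordinate of $\Pi Gu$. Controllability gives $\beta_0\neq0$. For a cold start, the blocks of $\beta$ equal a positive multiple of $\beta_0$ when $j<r/h$, and vanish otherwise. For a warm start, all blocks equal the same positive multiple of $\beta_0$.

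Put $D_a(t)=D(t)a$ and $D_b(t)=D(t)b$. Define $\mathcal L(f)=\beta_0\cdot f(0)$ for a cold start and $\mathcal L(f)=\int_0^T\beta_0\cdot f$ for a warm start. By (\ref{limitC}), for small steps $\kappa$ and $\vartheta$ have the signs of
\begin{equation}\label{limitsigns}
 \mathcal L(D_a)\qquad\text{and}\qquad \mathcal L(D_b)-\mathcal L(D_a)\,\frac{\int_0^TD_a\cdot D_b}{\int_0^T|D_a|^2},
\end{equation}
provided that these are nonzero.

Suppose that $D_a=\omega\beta_0$ and $D_b=\varrho\,\omega\beta_0$ on $[0,T)$, with $\omega>0$ strictly decreasing and $\varrho$ strictly increasing. The first quantity in (\ref{limitsigns}) is then positive. For a cold start the second has the sign of $\varrho(0)-\int\varrho\omega^2/\int\omega^2$, which is negative. For a warm start it has the sign of $\int\varrho\omega/\int\omega-\int\varrho\omega^2/\int\omega^2$. This is positive, because $\varrho$ and $\omega$ are negatively correlated under the probability measure proportional to $\omega\,dt$.

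For the double integrator with diagonal weights, writing $\tau=T-t$, direct integration gives
$$
 \omega=\tfrac12Q_{11}\tau^2+\Phi_{11}\tau,\qquad
 \varrho=T+\frac{\Phi_{22}}{\omega}+\frac{Q_{22}\tau}{\omega}-\frac{Q_{11}\tau^3}{6\omega}.
$$
Each term of $\varrho$ is nonincreasing in $\tau$, and the last is strictly decreasing. The required monotonicity therefore holds for every $T$.

For a general plant with $\nu=2$, put $t=T\sigma$. Uniformly in $\sigma\in[0,1]$ as $T\to\infty$,
$$
 T^{-2}D_a\to\tfrac12(a^\top Qa)(1-\sigma)^2\beta_0,\qquad
 T^{-3}D_b\to\tfrac{2+\sigma}3\cdot\tfrac12(a^\top Qa)(1-\sigma)^2\beta_0 .
$$
The limits have the required monotonicity, so the strict signs persist for large $T$. Theorem \ref{thm:double} completes the proof.
\end{proof}

The cold-start failure has a simple interpretation. Far from the origin, the mean of the selected input sequence has a fixed norm, and only its distribution over the horizon responds to the state. Less of it falls on the present instant when the mass is moving outwards than when it is moving inwards. The controller thus adds energy on every sufficiently large swing.

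\subsection{Stabilisation with an Anisotropic Cost}

We finally show that the sampler has enough authority for every chain of integrators. The cost below is built from Korobov's controllability function \cite{korobov}.

\begin{proposition}\label{prop:fix}
Let (\ref{plant}) be a chain of $n$ integrators with the input on the last one, and let $T>0$. There is a smooth terminal cost $\phi\geq0$ such that, with $\ell=0$, the cold-started loop is stable for all $N\geq2$ and all $\Delta,r,h$.
\end{proposition}

\begin{proof}
Give the coordinate $x_i$ the weight $d_i=n+1-i$, and define
$$
 M(\theta)=\int_0^\theta(\theta-t)e^{-Ft}GG^\top e^{-F^\top t}dt .
$$
Then $M_{ij}(\theta)=\theta^{d_i+d_j}M_{ij}(1)$, $M'>0$ and $FM+MF^\top=\theta GG^\top-M'$. Fix $\epsilon>0$. For $x\neq0$, let $\Theta(x)$ be the unique solution of $x^\top M(\Theta)^{-1}x=\epsilon^2$, and put $\Theta(0)=0$. This function is smooth away from zero and has weighted degree one. With $\pi=M(\Theta)^{-1}x$, implicit differentiation gives $\nabla\Theta=2\pi/(\pi^\top M'\pi)$. Hence
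$$
 \nabla\Theta\cdot Fx=-1+\tfrac12\Theta\,(G^\top\pi)\,\partial_n\Theta,\qquad |\Theta\,G^\top\pi|\leq\epsilon\sqrt{(M(1)^{-1})_{nn}} .
$$
Choose $\epsilon$ so that $\nabla\Theta\cdot Fx\leq-1+m_2T^{-1/2}|\partial_n\Theta|$. Let $\phi\geq0$ be smooth and equal to $\Theta^2$ outside a compact set.

By weighted homogeneity, the Hessian of $\phi$ is bounded. So are $\partial_i\phi$ for $i<n$, and the difference $\partial_n\phi((I+hF)^Kx)-\partial_n\phi(x)$. Therefore
$$
 \eta(x,\xi)=\eta(x,0)+\sqrt h\,\partial_n\phi(x)\sum_{j<K}\xi_j+O(1+|\xi|^2).
$$
For large $x$ we have $\partial_n\phi=2\Theta\,\partial_n\Theta$, and Lemma \ref{lem:select} gives
$$
 \partial_n\Theta\;\E_x\uu=-m_NT^{-1/2}|\partial_n\Theta|+O(1/\Theta).
$$

Again by homogeneity, for large $x$ both $\partial_n\Theta$ and $\nabla\Theta\cdot Fx$ are bounded. Their derivatives along the field $Fx$ are $O(1/\Theta)$, as are the Hessian of $\Theta$ and $\partial_i\Theta$ for $i<n$. The next state $x^+$ thus satisfies $|\Theta(x^+)-\Theta(x)|\leq c\zeta_0$ and
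$$
 \E_x\Theta(x^+)-\Theta(x)=\Delta\big(\nabla\Theta\cdot Fx+\partial_n\Theta\;\E_x\uu\big)+O(1/\Theta)\leq-\Delta+O(1/\Theta),
$$
since $m_N\geq m_2$. This is (\ref{simple}) for $\En=1+\Theta$ and $J=1$.
\end{proof}

\section{Concluding Remarks}

For quadratic costs and small time steps, the long-run behaviour of path integral control with finitely many samples is governed by the growth of the free motion. Bounded growth permits stability with two samples and a long horizon. Superlinear growth forces divergence for every sample size. At linear growth, the choice between a cold and a warm start can decide the outcome. A stability guarantee for this algorithm that is both global and valid for all time must therefore use more than the stability of the exact controller and a large $N$, even when there is no exponentially unstable mode.

The classification is incomplete at linear growth. We have not treated a double pole accompanied by other poles on the imaginary axis, double poles at nonzero frequencies, or the cases $\kappa\leq0$ and $\vartheta=0$ of Theorem \ref{thm:double}.

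Our divergence results give no bound on the time at which escape begins. That time may be very long, and the results are compatible with good performance over finite periods. They also concern one update per step, with a fixed sampling covariance. Covariance adaptation, feedback inside the simulated trajectories, and other ways of padding the plan need separate analysis. Proposition \ref{prop:fix} identifies the shape of the cost as a further design choice, and it would be useful to know how much performance such a cost gives up.

\section*{Appendix: Proofs of Lemmas \ref{lem:inj} and \ref{lem:drift}}

\begin{proof}[Proof of Lemma \ref{lem:inj}]
By (\ref{limitC}), $|Cx|^2\to\int_0^T|D(t)x|^2dt$ uniformly on the unit sphere. It suffices to show that this limit is positive for $0\neq x\in\CC$. Suppose not. The functions $x(t)=e^{Ft}x$ and $p(t)=P(T-t)x(t)$ then satisfy
$$
 \dot x=Fx,\qquad \dot p=-Qx-F^\top p,\qquad G^\top p=0\qquad\text{on }[0,T].
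$$
The span of this trajectory is invariant under the linear system, and $G^\top p=0$ on it. Its projection onto the first factor is a nonzero $F$-invariant subspace of $\CC$. Hence the system restricted to the span has an eigenvalue $i\omega$ with $\omega$ real.

Let $(x',p')\neq0$ be a corresponding complex eigenvector. Then $Fx'=i\omega x'$ and $Qx'=-(i\omega+F^\top)p'$. It follows that $x'^*Qx'=0$, so $x'=0$. Now $F^\top p'=-i\omega p'$ and $G^\top p'=0$ with $p'\neq0$, which contradicts controllability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
We observe the chain every $J$ steps and relabel time accordingly. By (\ref{admissible}), for every real $a$, the ratio $\En(x_1)^a/\En(x_0)^a$ tends to one in $L^2$ as $\En(x_0)\to\infty$, uniformly in $s_0$. Also $|s_1|^2\leq\lambda|s_0|^2+c\zeta^2$ for some $\lambda<1$, where $\zeta$ is the sum in (\ref{admissible}). Thus, for some $\lambda'<1$ and all large $\En(x)$,
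$$
 \E_z\big[|s_1|^2\En(x_1)^a\big]\leq(\lambda'|s|^2+c)\,\En(x)^a .
$$
Put $V_p=\En^p+|s|^2\En^{p-5/4}$. Combining the last bound with $(\mathrm D_p)$, we find $R$ and $c_4>0$ such that
\begin{equation}\label{Vdrift}
 \E_zV_p(z_1)\leq V_p(z)-c_4V_{p-1}(z)\qquad\text{whenever }\En(x)>R .
\end{equation}
Let $\tau$ be the first time at which $\En\leq R$.

For the first claim, choose $R$ and $c_4$ to serve all three exponents, and put $a_k(p')=\E[V_{p'}(z_k);\tau>k]$. Then $a_{k+1}(p')\leq a_k(p')-c_4a_k(p'-1)$ for $p'=p,p+1,p+2$. These three sequences are nonincreasing, and summation gives
$$
 c_4k\,a_k(p+1)\leq a_0(p+2),\qquad c_4k\,a_{2k}(p)\leq a_k(p+1).
$$
Hence $a_k(p)\leq cV_{p+2}(z_0)/(1+k)^2$. Decomposing according to the last visit to $\{\En\leq R\}$, we obtain
$$
 \E\,\En(x_k)^p\leq R^p+cV_{p+2}(z_0)+c\sum_{j<k}\frac{\E[V_{p+2}(z_{j+1});\En(x_j)\leq R]}{(k-j)^2}.
$$
The numerators are bounded by (\ref{admissible}) and (\ref{stablepart}), which proves the claim.

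For the second claim, (\ref{Vdrift}) shows that $V_{-1}(z_{k\wedge\tau})$ is a nonnegative supermartingale. Therefore $\PP(\tau<\infty)\leq R\,V_{-1}(z_0)$. It also shows that $\sum_{k<\tau}\En(x_k)^{-2}<\infty$ almost surely, so $|x_k|\to\infty$ on $\{\tau=\infty\}$. Given $\sigma$, we have $R\,V_{-1}(z_0)\leq\frac12$ whenever $|s_0|\leq\sigma$ and $|x_0|$ is large. Lemma \ref{lem:01} applies, with $f$ uniform on a distant ball.
\end{proof}

\end{document}
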